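# Refining Labeling Functions Repeatedly: Tight Bounds on Rule Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeling function can be repaired by viewing it as a decision tree and splitting the leaves at which it mislabels an example. Such repairs never remove a predicate. We determine how large a rule must become when it is repaired repeatedly as $n$ labels arrive in random order. If one keyword explains all labels, the optimal size is $2^{\sqrt{2\log n}}$ up to polylogarithmic factors. A simple algorithm attains this size, and no algorithm does better even if it sees all unlabeled data in advance. Repairing each path from its own examples, which loses nothing in a single repair, can produce $\Omega(n)$ predicates. For sets of labeling functions, the optimal size is $2^{\Theta(\sqrt{\log n})}$ whenever the accuracy and evidence thresholds require a correct majority.

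## 1 Introduction

Programmatic weak supervision produces training data from the votes of heuristics called labeling functions (LFs) [14]. The RuleCleaner system of Li, Gilad, Glavic, Miao and Roy [11] improves LFs with the help of a few labeled examples. It represents each LF as a tree of predicates, called a *rule*, and *refines* the rule by splitting leaves. Since rules should remain readable, Li et al. seek repairs that add few predicates. They show that one predicate per example suffices, and they observe sublinear growth in experiments with a single repair.

A user who labels more data will want to repair the rules again. By then, the predicates chosen on earlier evidence are permanent. *This paper asks how large repeated refinement must make a rule when a small correct rule exists throughout.*

**Example 1.** Suppose a review is negative exactly when it contains *refund*. The first labels are explained equally well by *broke*, and a repair puts that word at the root. Later labels contradict *broke* at both leaves, but all labels so far are explained by *late*, which is inserted twice. When *late* fails too, *refund* may have to be inserted four times.

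Thus $k$ false leads can produce about $2^k$ leaves. In a random order, however, false leads become expensive. The $k$-th doubling needs about $2^k$ examples of one kind to arrive before any example of the next kind, so the next kind must be $2^k$ times rarer. Altogether, $k$ doublings need about $2^{1+2+\dots+k}$ labels, which suggests $k\approx\sqrt{2\log n}$.

We prove that this estimate is correct. Our contributions are as follows.

- **The Repeated Repair Problem.** We formalize the question and show that the path-by-path repairs of [11] can grow a rule linearly, even when one keyword explains all labels (**Section 2**).
- **An Optimal Algorithm for a Single Rule.** If a rule of depth $h$ explains the labels, our algorithm keeps the size at $\tilde O(2^{\sqrt{2h\log n}})$. We prove a matching lower bound for every $h$. For $h=1$, the lower bound also covers algorithms that know the unlabeled data (**Section 3**).
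- **Bounds for Rulesets.** Sharing the work among a fixed number of rules improves only the constant in the exponent. Without a rule accuracy threshold, this constant is determined within a factor $\sqrt2$ by the smallest voting margin that the thresholds allow (**Section 4**).

## 2 The Repeated Repair Framework

### 2.1 Rules and Refinements

A *datapoint* is a subset $x$ of a vocabulary of $d$ words. A *rule* $r$ is a binary tree whose inner nodes test predicates of the form $w\in x$ and whose leaves carry labels from a fixed finite set, which may include ABSTAIN. Its output $r(x)$ is the label of the leaf reached by $x$. The *size* of a rule is its number of leaves, and the size of a ruleset is the sum of the sizes of its rules.

A *refinement* replaces a leaf by a predicate with two new leaves, or changes the label of a leaf. Both operations occur in [11]. A sequence of refinements can replace a leaf by a copy of any rule $g$. We call this *grafting* $g$ at that leaf. Inner nodes are never changed.

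### 2.2 The Repeated Repair Problem

**Definition 1 (Repeated repair).** An instance consists of an initial rule, a known finite class $\mathcal H$ of rules, a multiset $\mathcal X^*$ of $n$ datapoints, and an unknown *target* $f\in\mathcal H$. The datapoints are put in a uniformly random order $x_1,\dots,x_n$. At step $t$, a *strategy* receives $(x_t,f(x_t))$ and must refine its rule so that it agrees with $f$ on $x_1,\dots,x_t$. The goal is to minimize the expected final size.

Strategies may be randomized and computationally unbounded. They may know $n$, and they may refine leaves at which no error has occurred. A *streaming* strategy first sees $x_t$ at step $t$. A *pool-aware* strategy sees the whole sequence $x_1,\dots,x_n$, without labels, at the start. Our algorithms are streaming.

Logarithms are binary. The notation $\tilde O,\tilde\Omega$ hides powers of $\log n$. When we use it, the depth of the target, the number of rules, their initial sizes and the thresholds are fixed, and $d\le n^{O(1)}$.

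**Path-local repairs.** Li et al. show that a single repair can be optimized one path at a time. Call a strategy *path-local* if it refines only the leaf of a mislabeled datapoint, adds one predicate whenever one suffices, and bases its choice only on the labeled datapoints at that leaf. Running their Gini-based or brute-force procedure on each erroneous path is such a strategy.

**Proposition 1.** *For every path-local strategy and every even $n$, there is an instance with a target of depth $1$ and $d\le n^2$ on which the expected final size is at least $n/8$.*

All proofs are given in the appendices.

## 3 Single Rule Refinement

### 3.1 The Algorithm GuidedRefine

Path-local repairs fail because one leaf never learns from the examples at another. Our algorithm also refines only the leaf at which an error occurs, but it chooses the refinement using all labels. For this purpose it keeps a *guide* $g_t\in\mathcal H$, starting from an arbitrary $g_0$.

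> **Algorithm 1: GuidedRefine, step $t$**
>
> 1. If $g_{t-1}(x_t)=f(x_t)$, set $g_t=g_{t-1}$. Otherwise, let $g_t$ be any member of $\mathcal H$ that is correct on $x_1,\dots,x_t$.
> 2. If $r(x_t)\ne f(x_t)$, graft $g_t$ at the leaf reached by $x_t$.

The rule $r$ stays correct on all labeled datapoints because $g_t$ is correct on them. Among these datapoints, a step changes the output only on $x_t$. For the class of rules of depth at most $h$, exhaustive search finds a guide in time $n\cdot d^{O(h)}$.

Old guides remain embedded in the rule, so we must count their errors as well. For $1\le s<i$, call step $i$ *$s$-surprising* if some guide $g_j$ with $s\le j<i$ errs on $x_i$. Let $\Lambda=\ln(|\mathcal H|n^3)$, with $n\ge2$.

**Lemma 1.** *There is a random variable $D\ge1$ with $\mathbb E[D]=O(\Lambda^2\log n)$ such that, for all $1\le s\le t\le n$, at most $Dt/s$ steps in $(s,t]$ are $s$-surprising.*

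**Theorem 1 (Upper bound).** *Suppose every rule in $\mathcal H$ has at most $b$ leaves, where $b\ge2$, and the initial rule has $\ell_0$ leaves. The expected final size under GuidedRefine is*
$$O\!\left(b\ell_0+b^2\Lambda^2\log^{3/2}n\right)\cdot2^{\sqrt{2\log b\,\log n}}.$$
*The same bound holds for the expected number of steps that need a repair. For targets of depth $h$, the bound is $\tilde O(2^{\sqrt{2h\log n}})$.*

For fixed depth, the rule therefore predicts all but $n^{o(1)}$ labels correctly, in expectation, before it sees them.

### 3.2 Optimality

One might hope to do better by trying different guides at different leaves, or by adding predicates in advance that divert unusual datapoints into a fresh branch. In the settings below, no such device gains more than a polylogarithmic factor.

**Theorem 2 (Lower bound).** *Let $n$ be sufficiently large, and let the initial rule be a single leaf.*

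*(a) For every pool-aware strategy, there is an instance with a target of depth $1$ and $d\le n$ on which the expected final size is $\Omega(2^{\sqrt{2\log n}}/\log^2n)$.*

*(b) For every fixed $h\ge1$ and every streaming strategy, there is an instance with a target of depth $h$ and $d\le hn^2$ on which the expected final size is $\Omega(2^{\sqrt{2h\log n}}/\log^2n)$.*

The proof arranges the vocabulary in a hierarchy. The labels reveal the target's position one level at a time, and each level forces new predicates on most paths. Correctness is used at only $O(\sqrt{\log n})$ predetermined steps, so the bounds also hold if repairs are batched at those steps.

## 4 Ruleset Repair

### 4.1 Thresholds and Margins

RuleCleaner maintains $m$ rules and does not require each of them to be correct everywhere. We use the constraints of its integer program [11], in which accuracy is measured among non-abstaining votes. In this section the true labels are $\pm1$, ABSTAIN is written as $0$, and $\mathcal H$ consists of the non-abstaining rules of depth at most $h$.

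A vote with $p$ correct and $q$ wrong labels is *admissible* if
$$\tau_E\,m\le p+q\le m\qquad\text{and}\qquad p\ge\tau_{acc}(p+q).$$

**Definition 2 (Repeated ruleset repair).** In the setting of Definition 1, the strategy refines $m$ rules. After each step, every labeled datapoint must receive an admissible vote. In addition, each rule must be correct on at least a $\tau_{racc}$ fraction of the labeled datapoints on which it does not abstain.

We assume $\tau_E>0$ and $\tau_{acc}>1/2$, so that admissible votes have a correct majority. Define
$$v=\lceil\tau_Em\rceil,\qquad e=\min\{p-q:(p,q)\text{ is admissible}\},\qquad\rho=e/m.$$
We call $e$ the *margin*. It satisfies $0<(2\tau_{acc}-1)v\le e\le v$.

**Example 2.** With $m=20$ and the thresholds $0.7$ recommended in [11], we have $v=14$. The margin is $e=6$, attained by the vote $(10,4)$.

### 4.2 Bounds for Rulesets

The rules can take turns, so that each absorbs only some of the false leads.

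**Theorem 3 (Upper bounds).** *Streaming strategies achieve the following expected sizes.*

*(a) For every $\tau_{racc}$, size $\tilde O(2^{\sqrt{2(v/m)h\log n}})$.*

*(b) For $\tau_{racc}=0$, size $\tilde O(2^{\sqrt{2\rho h\log n}})$.*

*(c) For $\tau_{racc}=0$ and $\tau_{acc}<1$, size $\tilde O(2^{\sqrt{\rho h\log n/(1-C\rho)}})$, provided $(C+1)\rho\le1$. Here $C$ depends only on $\tau_{acc}$.*

**Theorem 4 (Lower bound).** *Fix $h\ge1$, $m$ and the thresholds, and let the initial rules be single leaves. For every pool-aware strategy and all large $n$, there is an instance with a target of depth $h$ and $d\le hn$ on which the expected final size is $\tilde\Omega(2^{\sqrt{\rho h\log n}})$.*

The optimal size is thus $2^{\Theta(\sqrt{\log n})}$ for all $\tau_E>0$, $\tau_{acc}>1/2$ and $\tau_{racc}$.

For $\tau_{racc}=0$, the exponent lies asymptotically between $1$ and $\sqrt2$ times $\sqrt{\rho h\log n}$. Neither constant can be improved for all parameters. Theorem 2 shows that $\sqrt2$ is needed for one rule, and Theorem 3(c) approaches $1$ as $\rho\to0$.

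## 5 Related Work

**Repairing rules.** The rule model and the thresholds are due to Li et al. [11], who study one round of repair. The closest earlier question concerns ripple-down rules [6], which are also extended locally after each error. Compton et al. [7] used simulated experts to study whether local patching causes excessive repetition. Repetition of subtrees is known in tree learning as the replication problem [13]. We know of no earlier sublinear upper bound or superpolylogarithmic lower bound for Definition 1 with targets of constant size.

**Growing decision trees.** Hoeffding trees [8] and recent corrections of their split test [2] make permanent splits, but they wait for statistical evidence and need not fit the labels seen so far. Incremental and fully dynamic trees [15, 5] may restructure or rebuild subtrees. Blanc, Lange and Tan [3] analyze the size of top-down trees built with access to the target. Komusiewicz et al. [10] minimize the size of an ensemble when all labels are given.

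**Online algorithms and learning.** Online set cover also has irrevocable choices, and its competitive ratio is polylogarithmic in adversarial order [1] and logarithmic in random order [9]. There a poor choice adds to the cost, whereas a poor predicate can multiply it. Hiding a random path in a hierarchy is a standard device for online lower bounds. Lemma 1 and Theorem 4 use the counting argument behind Occam's razor [4], and changing the guide only after a mistake is the conservative updating of mistake-bound learning [12]. We also use the standard fact that a path is uncorrelated with a parity unless it reads all of its bits.

## 6 Conclusions and Future Work

Repeated refinement can force a rule to reach size about $2^{\sqrt{2\log n}}$ where two leaves would suffice. Choosing each local repair from all the labels achieves this rate, while choosing it from one path can give linear growth.

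The results are asymptotic. They assume noise-free labels in uniformly random order, so they do not cover sampling that favors mislabeled datapoints. The strategies of Theorem 3 do not minimize the number of changed outputs, although Theorem 4 applies to strategies that do. The exact constant in the exponent remains open for general rulesets, and for pool-aware strategies when $h\ge2$.

## A Proof of Proposition 1

Start with a single negative leaf. Take $n/2$ empty datapoints, labeled negative, and $n/2$ positive datapoints. Each positive datapoint contains a common word $w^*$ and $n-1$ words that occur nowhere else. Name the words by a uniformly random permutation of the vocabulary.

With probability $1/2$, the first datapoint is empty. Fix such an order. As long as $w^*$ is untested, each new positive datapoint fails every test and reaches the leaf that holds exactly the earlier empty datapoints. The strategy then adds one predicate, which tests a word of the new datapoint.

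For each positive datapoint, consider the word that the strategy would choose given that datapoint and the preceding empty ones. Conditional on this input, $w^*$ is uniform among the $n$ words of the datapoint, so it is chosen with probability $1/n$. By a union bound, with probability at least $1/2$ it is never chosen, and $n/2$ predicates are added. The expected size is at least $n/8$, and some fixed naming attains this bound. ∎

## B Analysis of GuidedRefine

### B.1 Proof of Lemma 1

Let $E$ be the following event: for all $s\le t$, every $g\in\mathcal H$ that is correct on $x_1,\dots,x_s$ errs on at most $\Lambda t/s$ of $x_1,\dots,x_t$.

Fix $g,s,t$ and condition on which items come in the first $t$ positions. If $g$ errs on $y>\Lambda t/s$ of them, the first $s$ positions avoid these errors with probability at most $(1-y/t)^s\le\exp(-\Lambda)$. A union bound gives $\Pr[\neg E]\le1/n$.

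Let $Q$ be the number of distinct guides among $g_1,\dots,g_n$. Let $y_s$ count the errors of $g_s$ on $\mathcal X^*$. Given the first $s$ steps, the guide changes at step $s+1$ with probability $y_s/(n-s)\le1$. On $E$ we have $y_s\le\Lambda n/s$. Hence
$$\mathbb E[Q]\le1+\sum_{s=1}^{n-1}\left(\frac{\Lambda n}{s(n-s)}+\frac1n\right)\le2+2\Lambda(1+\ln n).$$

Every $g_j$ with $j\ge s$ is correct on $x_1,\dots,x_s$. On $E$, at most $Q\Lambda t/s$ steps in $(s,t]$ are therefore $s$-surprising. Set $D=Q\Lambda$ on $E$ and $D=n$ otherwise. Then $\mathbb E[D]\le\Lambda\,\mathbb E[Q]+1$. ∎

### B.2 Proof of Theorem 1

Let $\ell(t)$ be the size after step $t$. Consider the grafts made during $(s,t]$. At most $\ell(s)$ of them replace a leaf that was present after step $s$.

Any other graft, made at step $i$, replaces a leaf of a copy of some $g_j$ with $s<j<i$. The erroneous output on $x_i$ then equals $g_j(x_i)$, so step $i$ is $s$-surprising.

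There are thus at most $\ell(s)+Dt/s$ grafts. Each adds at most $b-1$ leaves, which gives
$$\ell(t)\le b\,\ell(s)+bD\,t/s.\tag{1}$$

Put $t_k=\min\{n,b^{k(k+1)/2}\}$ and $K=\lceil\sqrt{2\log n/\log b}\rceil$. Then $t_0=1$, $t_K=n$ and $t_k/t_{k-1}\le b^k$. By (1),
$$\frac{\ell(t_k)}{b^k}\le\frac{\ell(t_{k-1})}{b^{k-1}}+bD.$$
Since $\ell(1)\le\ell_0+b$, we get $\ell(t_k)\le b^k(\ell_0+b+bKD)$ for all $k\le K$. The size bound follows from Lemma 1 and $b^K\le b\cdot2^{\sqrt{2\log b\log n}}$.

The total number of grafts is at most $1+\sum_{k=1}^K(\ell(t_{k-1})+Db^k)$, which obeys the same bound. For depth $h$, we have $b=2^h$ and $\log|\mathcal H|=O(2^h\log(2d))$. ∎

## C The Hard Instances

### C.1 A Hierarchy of Words

Fix integers $K$ and $B_1,\dots,B_K$, and let $U=[B_1]\times\dots\times[B_K]$. For $w,c\in U$, let $\langle w,c\rangle\in\{0,\dots,K\}$ be the length of their longest common prefix. The vocabulary is $U\times[h]$.

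A *pattern* is a tuple $a=(a_0,\dots,a_K)$ with $a_k\in\{0,1\}^h$. For $c\in U$, define the datapoint
$$x(c,a)=\{(w,i):a_{\langle w,c\rangle,i}=1\}.$$

Draw $u\in U$ uniformly. The target $f_u(x)$ is $+1$ if $x$ contains an even number of the words $(u,1),\dots,(u,h)$, and $-1$ otherwise. It has depth $h$. Writing $\chi(y)=(-1)^{y_1+\dots+y_h}$, we have
$$f_u(x(c,a))=\chi(a_{\langle u,c\rangle}).$$

Let $W_k(c)=\{(w,i):\langle w,c\rangle\ge k\}$ and $W_k=W_k(u)$. On the datapoint $x(u,a)$, testing a word $(w,i)$ with $\langle w,u\rangle=k$ *reads* the bit $a_{k,i}$.

### C.2 Two Streams

Fix multiples $N_1,\dots,N_K$ of $K^2$ with $N_1\cdots N_K\le n$. Put $\pi_k=1/(N_1\cdots N_k)$, with $\pi_0=1$. In both streams below, the datapoints are independent and identically distributed given $u$. Each has a uniform pattern $a$ and an independent *level*, with $\Pr[\text{level}\ge k]=\pi_k$.

- **Public stream.** Here $B_k=N_k$. Draw $c\in U$ uniformly and output $x(c,a)$. Its level is $\langle c,u\rangle$. The unlabeled stream is independent of $u$.
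- **Private stream.** Draw the level $k$ independently of $u$ and output $x(u,(a_0,\dots,a_k,a_k,\dots,a_k))$. This datapoint depends on $u$ only through its prefix $u_{\le k}$.

In either stream, a datapoint of level $k<K$ and pattern $a$ has label $\chi(a_k)$ and agrees with $x(u,a)$ outside $W_k$. In the private stream, it also agrees with $x(u,a)$ on $W_k\setminus W_{k+1}$.

Conditional on $u$ and the multiset of datapoints, the order is uniform. A lower bound on the expected size for either stream therefore holds for some fixed instance.

### C.3 What the Strategy Knows

Let $\omega$ denote all random draws other than $u$, including the strategy's coins. For $0\le k<K$, put
$$T_k=\frac{1}{K^2\pi_{k+1}}\le n.$$

**Lemma 2.** *Consider a pool-aware strategy on the public stream, or a streaming strategy on the private stream. There are rulesets $R_0,\dots,R_{K-1}$, with $R_k$ determined by $(\omega,u_{\le k})$, such that the following hold.*

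*(i) With probability at least $1-1/K$, each $R_k$ is the strategy's ruleset after step $T_k$.*

*(ii) A word determined by $(\omega,u_{\le k})$ lies in $W_{k+1}$ with probability at most $1/B_{k+1}$. In particular, for any $L$, the probability that $R_k$ has size at most $L$ and tests a word of $W_{k+1}$ is at most $L/B_{k+1}$.*

*Proof.* Define $R_k$ by running the strategy for $T_k$ steps on a modified input. In the private stream, replace every level $j$ by $\min\{j,k\}$. In the public stream, keep the datapoints and give $x(c,a)$ the label $\chi(a_{\min\{\langle c,u\rangle,k\}})$. If the strategy is undefined on the modified input, let $R_k$ be the initial ruleset. In both cases, $R_k$ is a function of $(\omega,u_{\le k})$.

The modified run equals the true run unless a datapoint of level greater than $k$ occurs in the first $T_k$ steps. This has probability at most $T_k\pi_{k+1}=1/K^2$. Summing over $k$ gives (i).

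For (ii), the coordinate $u_{k+1}$ is uniform and independent of $(\omega,u_{\le k})$. A word $(w,i)$ can lie in $W_{k+1}$ only if $w_{k+1}=u_{k+1}$. Finally, a ruleset of size at most $L$ tests at most $L$ words. ∎

## D Proof of Theorem 2

Set $N_k=2^{hk}K^4$, and choose $K$ maximal subject to
$$N_1\cdots N_K=2^{hK(K+1)/2}K^{4K}\le n.$$
By maximality,
$$\log n<\frac h2\left(K+2+\frac4h\log(K+1)\right)^2.$$
Since $K=O(\sqrt{\log n})$, this gives $2^{hK}=\Omega(2^{\sqrt{2h\log n}}/\log^2n)$.

Fix $k<K$ and $(a_0,\dots,a_k)$. In the first $T_k$ steps, the number of datapoints of level $k$ whose pattern begins in this way is binomial with mean
$$T_k(\pi_k-\pi_{k+1})2^{-h(k+1)}=\frac{N_{k+1}-1}{K^2\,2^{h(k+1)}}\ge\frac{K^2}{2}.$$
There are at most $2^{hK+1}$ choices of $k$ and $(a_0,\dots,a_k)$. With probability at least $1-2^{hK+1}\exp(-K^2/2)$, each choice occurs by its step $T_k$.

Let $G$ be the intersection of this event with the event of Lemma 2(i). Then $\Pr[G]=1-o(1)$. On $G$, the final rule contains every inner node of every $R_k$.

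**Part (a).** Use the public stream with $h=1$. Then $d=N_1\cdots N_K\le n$. Consider the $2^K$ patterns with $a_K=0$.

For $k<K$, let $\nu_k(a)$ be the first node on the path of $x(u,a)$ in $R_k$ that tests a word of $W_k$, if there is one. The preceding nodes read only $a_0,\dots,a_{k-1}$. Thus the existence and identity of $\nu_k(a)$ are determined by $\omega$, $u_{\le k}$ and $a_0,\dots,a_{k-1}$.

Call $a$ *bad* if some $\nu_k(a)$ exists and tests a word of $W_{k+1}$. By Lemma 2(ii), a fixed pattern is bad with probability at most $\sum_k1/N_{k+1}\le K^{-4}$. By Markov's inequality, with probability $1-o(1)$ the event $G$ holds and at least $2^{K-1}$ patterns are not bad. Assume that this happens.

Every node $\nu_k(a)$ exists. Otherwise, the datapoints of level $k$ with patterns beginning $(a_0,\dots,a_{k-1},0)$ and $(a_0,\dots,a_{k-1},1)$ would all follow the path of $x(u,a)$ in $R_k$. Both kinds have occurred by step $T_k$, and their labels differ, which contradicts the correctness of $R_k$.

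Now let $a\ne a'$ be patterns that are not bad, and let $k$ be the first position at which they differ. Both $x(u,a)$ and $x(u,a')$ reach the node $\nu_k(a)=\nu_k(a')$. This node tests a word of $W_k\setminus W_{k+1}$, so it reads position $k$ and separates them. The final rule therefore has at least $2^{K-1}$ leaves.

**Part (b).** Use the private stream with $L=2^{hK}$ and $B_k=K^2L$. Then $d=hK^{2K}2^{hK^2}\le hn^2$. By Lemma 2(ii), with probability $1-o(1)$ the event $G$ holds and no $R_k$ of size at most $L$ tests a word of $W_{k+1}$.

Suppose that this happens and that the final size is less than $L$. Then no $R_k$ tests a word of $W_{k+1}$. For every pattern $a$, some datapoint seen by step $T_k$ agrees with $x(u,a)$ outside $W_{k+1}$ and has label $\chi(a_k)$. Hence
$$R_k(x(u,a))=\chi(a_k)\qquad\text{for all }a.$$

Flipping any bit of $a_k$ changes this value, so the path of $x(u,a)$ in $R_k$ reads all of $a_k$. Its path in the final rule thus reads all of $a_0,\dots,a_{K-1}$. Distinct values of these $hK$ bits lead to distinct leaves, so the size is at least $L$. This is a contradiction. ∎

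## E Proof of Theorem 3

Let $b=2^h$, and let $\ell_0$ bound the initial size of each rule. Maintain the guide as in Algorithm 1. At step $1$, give every leaf the label $f(x_1)$. Divide the remaining steps into phases $(t_{k-1},t_k]$ for $k=1,\dots,K$, with $t_0=1$.

In each phase, some rules are *active*. At the start of the phase, graft the current guide at every leaf of every active rule. Active rules are chosen cyclically from a fixed list. If a fraction $\sigma$ of the list is active in each phase, a rule is active at most $\sigma j+1$ times in any $j$ consecutive phases.

**Part (a).** Activate $v$ of the $m$ rules per phase, so $\sigma=v/m$. Relabel all leaves of the other rules to ABSTAIN. Within the phase, run line 2 of Algorithm 1 on each active rule. Every labeled datapoint receives the vote $(v,0)$, so all constraints hold.

An active rule errs in phase $k$ only at $t_{k-1}$-surprising steps. By Lemma 1, its size increases from $\ell$ to at most $b\ell+bD\,t_k/t_{k-1}$. Choose
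$$t_k=\min\{n,\lceil b^{\sigma k}\rceil t_{k-1}\},\qquad K=\left\lceil\sqrt{\frac{2\log n}{\sigma h}}\right\rceil.$$
Then $t_K=n$, and each rule has final size at most
$$\ell_0b^{\sigma K+1}+\sum_{k=1}^K2bD\,b^{\sigma k}\,b^{\sigma(K-k)+1}=b^{\sigma K}(b\ell_0+2b^2KD).$$
The expectation is $\tilde O(2^{\sqrt{2\sigma h\log n}})$.

**Part (b).** Let $(e+q,q)$ be an admissible vote. Activate $e$ rules per phase. Relabel $q$ other rules to the constant $+1$, another $q$ to the constant $-1$, and the rest to ABSTAIN. Every labeled datapoint receives the vote $(e+q,q)$. The calculation in (a) applies with $\sigma=\rho$.

**Part (c).** With $q$ as in (b), reserve
$$z=\max\left\{2q,\left\lceil\frac{\tau_{acc}\,e}{1-\tau_{acc}}\right\rceil\right\}$$
rules as *helpers*. Admissibility gives $e\ge(2\tau_{acc}-1)(e+2q)$. Hence $z\le Ce$ for a constant $C$ depending only on $\tau_{acc}$, and the hypothesis of (c) gives $z+e\le m$.

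Activate $e$ of the other $m-z$ rules per phase, so $\sigma=e/(m-z)\le\rho/(1-C\rho)$. Active rules receive the guide at the start of the phase and are then left unchanged. At the start of each phase, relabel $q$ helpers to $+1$, another $q$ helpers to $-1$, and all remaining inactive rules to ABSTAIN. At each $t_{k-1}$-surprising step $t$ of phase $k$, graft $g_t$ in every helper at the leaf reached by $x_t$.

We check feasibility. Changing a wrong or abstaining output to a correct one preserves admissibility. At the start of a phase, every labeled datapoint has the vote $(e+q,q)$, and later grafts can only correct outputs on datapoints that are already labeled. For a new datapoint there are two cases.

- If the step is not surprising, all active rules are correct, and each helper returns either its constant or the correct label. The vote is admissible.
- If the step is surprising, the $z$ helpers are correct after the grafts, and at most $e$ rules are wrong. The vote is admissible because $z\ge\tau_{acc}(z+e)$ and $z+e\ge2q+e\ge\tau_Em$.

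Take $t_k=\min\{n,\lceil n^{1/K}\rceil^k\}$ and $K=\lceil\sqrt{\log n/(\sigma h)}\rceil$. Each helper has size at most $\ell_0+bKD\lceil n^{1/K}\rceil$. Every other rule has size at most $\ell_0b^{\sigma K+1}$. Both bounds are $\tilde O(2^{\sqrt{\sigma h\log n}})$ in expectation. ∎

## F Proof of Theorem 4

Choose $K$ maximal subject to $(2^{\rho hK}K^6)^K\le n$. Put
$$L=\lfloor2^{\rho hK-4h-1}\rfloor,\qquad B=LK^6.$$
Maximality gives $\rho hK\ge\sqrt{\rho h\log n}-\rho h-3\log(K+1)$, so $L=\tilde\Omega(2^{\sqrt{\rho h\log n}})$. Use the public stream with $B_k=N_k=B$. Then $d=hB^K\le hn$ and $\log d=O(K^2)$. We show that the final size exceeds $L$ with probability $1-o(1)$.

**Small feasible rulesets generalize.** Condition on $u$. Say that a ruleset $R$ *fails* on $x$ if
$$f_u(x)\sum_{r\in R}r(x)<e.$$
A feasible ruleset fails on no labeled datapoint.

Fix $k<K$ and a ruleset that fails with probability more than $1/K$ on a random datapoint of level $k$. The probability that it fails on none of the first $T_k$ datapoints is at most
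$$\exp\!\left(-\frac{T_k(\pi_k-\pi_{k+1})}{K}\right)=\exp\!\left(-\frac{B-1}{K^3}\right)=\exp(-\Omega(LK^3)).$$
Listing nodes in preorder shows that there are at most $(d+4)^{2L}=\exp(O(LK^2))$ rulesets of size at most $L$.

A union bound and Lemma 2 show that, with probability $1-o(1)$, the following statements hold for all $k<K$.

1. $R_k$ is the actual ruleset after step $T_k$.
2. If $R_k$ has size at most $L$, it tests no word of $W_{k+1}$.
3. If $R_k$ has size at most $L$, it fails on a random datapoint of level $k$ with probability at most $1/K$.

Fix such an outcome, and suppose that the final size is at most $L$. Then every $R_k$ has size at most $L$.

**Each level must be read.** Draw a uniform pattern $a$ and a uniform $c$ with $\langle c,u\rangle=k$. The datapoints $x(c,a)$ and $x(u,a)$ agree outside $W_{k+1}(c)\cup W_{k+1}$. The ruleset $R_k$ tests no word of the second set. It tests a word of the first set with probability at most $L/(B-1)\le1/K$, because $c_{k+1}$ is uniform among $B-1$ values.

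Together with statement 3, this shows that $\chi(a_k)\sum_{r\in R_k}r(x(u,a))\ge e$ with probability at least $1-2/K$ over $a$. This quantity is always at least $-m$, and $e\le m$. Therefore
$$\sum_{r\in R_k}\mathbb E_a\big[\chi(a_k)\,r(x(u,a))\big]\ge e-\frac{4m}{K}.$$

A leaf whose path does not read some bit of $a_k$ contributes zero to this expectation, since flipping that bit preserves the leaf and negates $\chi(a_k)$. Any other leaf contributes at most its probability. Hence
$$\sum_{r\in R_k}\Pr_a\big[\text{the path of }x(u,a)\text{ in }r\text{ reads all of }a_k\big]\ge e-\frac{4m}{K}.\tag{2}$$

**Counting leaves.** Refinement only extends paths, so (2) holds for the final ruleset and every $k<K$. For a final rule $r$, let $\delta_r(a)$ be the number of distinct bits of $a$ read on the path of $x(u,a)$. Summing (2) over $k$ gives
$$\sum_r\mathbb E_a[\delta_r(a)]\ge h(Ke-4m).$$
Thus some rule $r$ has $\mathbb E_a[\delta_r(a)]\ge\rho hK-4h$.

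A reachable leaf whose path reads $\delta$ distinct bits is reached with probability exactly $2^{-\delta}$. By Jensen's inequality, the number of such leaves in $r$ is
$$\mathbb E_a\big[2^{\delta_r(a)}\big]\ge2^{\rho hK-4h}>L.$$
This contradicts the assumption that the final size is at most $L$. ∎
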